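# A Short Proof of the Bárász–Vempala Bound for Deformed Products

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Bárász and Vempala that Algorithm AFFINE visits at most $h(V)+f(P)$ vertices of a simple deformed product $P\rtimes_\varphi(V,W)$. Here $h(V)$ is the length of a longest monotone path in $V$, and $f(P)$ is the worst-case number of vertices visited on $P$. Counts are expectations for the randomized variant. Edges on which the objective is constant need a convention. If the algorithm does not count them as improving, we prove the bound for every objective. If it does, we prove it for objectives that orient every edge of $V$, and we show that it can fail otherwise.

**Keywords:** Linear Programming, Affine-invariant Algorithms, Deformed Products

## 1 Introduction

Since the cubes of Klee and Minty [KM72], many pivot rules for the simplex method have been defeated by polytopes built one small factor at a time, e.g., [Jer73, GS79]. Amenta and Ziegler [AZ99] identified the common construction, the *deformed product*, which remains a source of lower bounds [BDHM25]. Strongly polynomial algorithms for general linear programs have recently been announced, by quite different methods (see [LTF26] and the work of OpenAI described there). For elementary geometric algorithms, deformed products are still a natural first test.

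Bárász and Vempala [BV10] proposed such an algorithm, which travels from one vertex to the next along a sequence of chords. Their main theorem says that a new factor $V$ adds at most $h(V)$ to the number of vertices visited. Their proof, the only one we know, has two stages: the algorithm climbs in $V$, and once at the top it behaves as it does on $P$. For the first stage they divide the rays of the algorithm into two types and follow the $V$-part of the objective from move to move. This is delicate, since a ray that improves the whole objective need not improve its $V$-part.

Must one follow the moves at all? We keep the two stages of [BV10], but settle the first by comparing consecutive vertices. Every inequality that the algorithm holds between two vertices is tight at one of them. So if both lay over the same vertex of $V$, the inequalities of that vertex would be held throughout, and one of them would become slack and stay slack, which is absurd. Hence the vertex of $V$ changes. It can only go up, because it stays in the face spanned by the improving edges. That face is a familiar tool from Kalai's work on simple polytopes [Kal88].

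The proof needs no classification of rays and no measure of progress at intermediate points. It uses only textbook optimality conditions for linear programs. Section 4.2, on which the proof does not depend, shows that a convention on ties is necessary.

## 2 Algorithm AFFINE

The input is an objective $c$ to be maximized, a vertex $z$, and a polytope in $\mathbb R^n$ given by inequalities, called *rows*, with outer normals $a_j$. The polytope is *simple*: exactly $n$ rows are tight at each vertex. A *basis* is a set of $n$ rows with independent normals. Until $z$ is optimal, the algorithm of [BV10] repeats the following *round*.

1. Let $H$ be the set of rows tight at $z$. For each $t\in H$, one edge at $z$ leaves row $t$. Put $t$ in $T$ if $c$ increases along this edge, and in $S$ if $c$ decreases.
2. While $T\neq\emptyset$:
   - (a) For each $t\in T$ take a *ray* $r_t\ne0$ with $c\cdot r_t\ge0$ and $a_j\cdot r_t=0$ for all $j\in H\setminus\{t\}$. Make it as long as possible with $z+r_t$ feasible.
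   - (b) Form a positive combination of the rays. Subroutine CENTROID uses equal weights. Subroutine RANDOM draws the weights uniformly from the open standard simplex.
   - (c) Move $z$ in this direction as far as feasibility allows.
   - (d) For the row $s\notin S$ that has become tight, choose any $t\in T$ such that replacing $t$ by $s$ leaves $H$ a basis. Add $s$ to $S$, delete $t$ from $T$, and set $H=S\cup T$.

If several rows become tight together, step (d) is applied to each in turn, so that the next rays have positive length.

Within a round, $T$ only shrinks, while a row in $S$ stays there and stays tight. Therefore:

$$\text{A row that is ever in } H \text{ during a round is tight at its first or its last vertex.}\tag{1}$$

**Ties.** An edge is *level* if the objective is constant on it. In step 1, the *strict rule* puts the row left by a level edge in $S$, and the *weak rule* puts it in $T$. The rules agree for generic objectives. The pseudocode of [BV10] has the weak rule. The proof there, however, assumes that no ray of the factor $V$ is used once that factor is optimal, which the weak rule does not guarantee when $V$ has level edges. We treat both rules.

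## 3 Preliminaries

Let $f(P,c)$ be the expected number of vertices that the algorithm visits on $P$, including the first, in the worst case over the starting vertex and the free choices. Let $f(P)=\sup_c f(P,c)$. Let $h(V)$ be the largest number of edges in a path of $V$ along which some linear function strictly increases.

Let $P=\{y\in\mathbb R^k:Ay\le d\}$, $V=\{u\in\mathbb R^l:Bu\le b\}$ and $W=\{u\in\mathbb R^l:Bu\le b'\}$ be full-dimensional polytopes without redundant rows. Assume that $V$ and $W$ are *normally equivalent*: their vertices are paired so that paired vertices $v,w$ have the same set $I(v)$ of tight rows. For a linear function $\varphi$ with $\varphi(P)\subseteq[0,1]$, the deformed product is

$$Q=P\rtimes_\varphi(V,W)=\{(y,u): y\in P,\ u\in\varphi(y)V+(1-\varphi(y))W\}.$$

Write $v(y)=\varphi(y)v+(1-\varphi(y))w$. The following description is due to Amenta and Ziegler [AZ99]. We include a proof for completeness.

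**Lemma 1.** *$Q$ is defined by the $P$-rows $Ay\le d$ and the $V$-rows $Bu\le\varphi(y)b+(1-\varphi(y))b'$. For $y\in P$, the $V$-rows tight at $(y,v(y))$ are exactly $I(v)$. The vertices of $Q$ are the points $(p,v(p))$ with $p$ a vertex of $P$ and $v$ a vertex of $V$.*

*Proof.* Fix $y\in P$, and let $F$ be the set of $u$ satisfying the $V$-rows. Clearly $F\supseteq\varphi(y)V+(1-\varphi(y))W$. The slack vector of $v(y)$ is a convex combination of those of $v$ and $w$, so it vanishes exactly on $I(v)$.

A linear function maximized over $V$ at $v$ is a nonnegative combination of the $B_i$, $i\in I(v)$, so it is maximized over $F$ at $v(y)$. Thus $F$ is the convex hull of the points $v(y)$, which gives the reverse inclusion. Since $v(y)$ is affine in $y$, the points $(p,v(p))$ have convex hull $Q$. Each is a vertex, as its tight rows have rank $k+l$. □

We call $v$ the *label* of the vertex $(p,v(p))$. Counting tight rows shows that $Q$ is simple exactly when $P$ and $V$ are.

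## 4 Analysis

### 4.1 Deformed products

Write $c_V$ for the last $l$ coordinates of $c$.

**Theorem 1.** *Let $Q=P\rtimes_\varphi(V,W)$ be simple, and use either subroutine. Under the strict rule,*

$$f(Q)\le h(V)+f(P).$$

*Under the weak rule, $f(Q,c)\le h(V)+f(P)$ whenever no edge of $V$ is level for $c_V$.*

**Corollary 1.** *Let $Q$ have $m$ facets and be built from a point by one or more deformed products with $\dim V\in\{1,2\}$. Under the strict rule, $f(Q)\le m$. Under the weak rule, $f(Q,c)\le m$ whenever no edge of $Q$ is level.*

Consider a round that starts with label $v$, and put $I=I(v)$. For any basis $H$ whose $V$-rows are exactly $I$, expand $c=\sum_{j\in H}\mu_ja_j$. The normals of the $P$-rows vanish on the last $l$ coordinates, so

$$c_V=\sum_{i\in I}\mu_iB_i.\tag{2}$$

Thus the multipliers $\mu_i$, $i\in I$, depend only on $v$, and $v$ maximizes $c_V$ exactly when none is negative.

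An edge or ray $r_i$ belonging to row $i\in I$ has $c\cdot r_i=\mu_i\,(a_i\cdot r_i)$. Hence step 1 puts $i$ in $T$ if and only if $\mu_i<0$. This also holds in the weak case of the theorem, since $\mu_i=0$ would give a level edge of $V$.

**Lemma 2.** *In either case of Theorem 1, suppose a round starts with a label $v$ that does not maximize $c_V$, and ends with label $v'$. Then $v'\ne v$, and $V$ has a path from $v$ to $v'$ along which $c_V$ strictly increases.*

*Proof.* Suppose $v'=v$. By (1), every $V$-row that is ever in $H$ lies in $I$. A basis needs at least $l=|I|$ of the $V$-rows, so the $V$-rows of $H$ are exactly $I$ throughout the round. Pick $i\in I$ with $\mu_i<0$. Every ray $r_t$ of the round has $a_i\cdot r_t\le0$: for $t\ne i$ the product is zero, and for $t=i$ we have $\mu_i\,(a_i\cdot r_i)=c\cdot r_i\ge0$. So row $i$, which the first move makes slack, is still slack at the end. This contradicts $v'=v$.

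Next, the rows $i\in I$ with $\mu_i\ge0$ start in $S$, so $v'$ lies in the face $G$ of $V$ on which they are tight. By (2), $v$ is the unique minimizer of $c_V$ on $G$. Every other vertex of $G$ therefore has a strictly lower neighbor in $G$. Descending from $v'$, we must arrive at $v$. □

*Proof (of Theorem 1).* The paths of Lemma 2 concatenate, so after at most $h(V)$ rounds the label $v$ maximizes $c_V$. From then on, every round starts with $I(v)\subseteq S$, and the algorithm stays in the face $\{(y,v(y)):y\in P\}$.

On this face the other $V$-rows are slack, and $k$ of the $P$-rows complete $I(v)$ to a basis exactly when they form a basis for $P$. So the affine bijection $y\mapsto(y,v(y))$ matches edges, rays and exchanges. The rest of the run is thus a run on $P$ with objective $y\mapsto c\cdot(y,v(y))$. It visits at most $f(P)$ vertices in expectation, including its first. □

*Proof (of Corollary 1).* A segment or polygon $V_j$ with $m_j$ facets has $m_j$ vertices, so $h(V_j)\le m_j-1$. A point has $f=1$. Under the strict rule, induction gives $f(Q)\le1+\sum_j(m_j-1)\le m$. If $Q$ has no level edge, the two rules give the same runs. □

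### 4.2 Level edges

The hypothesis in the weak case of Theorem 1 cannot be dropped.

**Proposition 1.** *Under the weak rule, for each subroutine, there are simple deformed products with $h(V)=1$, $f(P)=2$ and $f(Q)$ arbitrarily large.*

*Proof.* Take $Q=\{(y,u):y\in P,\ 0\le u\le\psi(y)\}$, where $\psi$ is affine, nonconstant and positive on $P$. After a translation of $P$, this is a deformed product with $V=[0,\max\psi]$ and $W=[0,\min\psi]$. The objective will depend only on $y$. By the affine symmetry $u\mapsto\psi(y)-u$, we may assume that each round starts at $u=0$.

The weak rule puts the row $u\ge0$ in $T$. If the first move hits the top facet $u=\psi(y)$, we may retain this row and drop instead any $P$-row of $T$ along whose edge $\psi$ varies. The round then continues in the top facet, a copy of $P$, where the retained row forces all rays but its own to preserve $\psi$. We describe these rays by their $y$-parts.

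**CENTROID.** Let $P=\prod_{j=1}^k[0,2^j]$. On $P$ itself all rays are parallel to the axes. For any objective, each coordinate that can be improved leaves its bad endpoint in the first move and never turns back. So $f(P)=2$.

Let $\psi=1+\sum y_j$, and maximize $-\sum jy_j$. Start a round at $y^{(q)}=(2,4,\dots,2^q,0,\dots,0)$ with $q\ge3$, and put $\sigma=2^{q+1}-2$. The first direction is $(-y^{(q)},1+\sigma)$. It hits the top facet at $y=\theta y^{(q)}$, where $\theta=\sigma/(1+2\sigma)\in(\frac13,\frac12)$. Drop the row $y_{q-1}\le2^{q-1}$. The rays are now

$$-\theta2^{q-1}e_{q-1},\qquad(1-\theta)2^{q-1}(e_{q-1}-e_q),\qquad(1-\theta)2^j(e_j-e_{q-1})\quad(j\le q-2).$$

Adding their sum to $y$ gives the feasible point with

$$y_j=2^j\quad(j\le q-2),\qquad y_{q-1}=2(1-\theta),\qquad y_q=(3\theta-1)2^{q-1}.$$

The second move ends there, and the rows $y_j\le2^j$, $j\le q-2$, enter $S$. The quantity $(q-1)y_{q-1}+qy_q$ is now below $q2^q$ and cannot increase, so the round ends with $y_q=0$. It therefore ends at $y^{(q-1)}$ or $y^{(q-2)}$, and the run from $y^{(k)}$ has at least $(k-2)/2$ rounds.

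**RANDOM.** Let $P$ be a simplex with vertices $e_0,\dots,e_k$ and barycentric coordinates $y_0,\dots,y_k$. On $P$ itself all rays are parallel to edges. For any objective, the total weight on the optimal vertices is positive after the first move and never decreases. So $f(P)=2$.

Let $\psi=\sum\varepsilon^jy_j$, and maximize $-\sum\varepsilon^{2j}y_j$. Fix all the random weights, which are almost surely distinct within each move, and let $\varepsilon\to0$. Start a round at $e_i$, $i<k$. Since $\psi(e_j)/\psi(e_i)\to0$ for $j>i$, the first move hits the top facet, at a point whose limit has support $J=\{i,\dots,k\}$.

Let $p<q$ denote the two smallest elements of the current support $J$. We keep $T$ equal to the retained row together with the rows $y_j\ge0$, $j\in J\setminus\{p,q\}$. Initially this means dropping $y_{i+1}\ge0$. The rays have directions $e_q-e_p$ and, for $j\in J\setminus\{p,q\}$,

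$$e_q-e_j+\frac{\varepsilon^q-\varepsilon^j}{\varepsilon^p-\varepsilon^q}\,(e_q-e_p).$$

Indeed, this vector preserves $\psi$ and raises the objective by $(\varepsilon^q-\varepsilon^j)(\varepsilon^p-\varepsilon^j)>0$.

The rays thus tend to $y_j(e_q-e_j)$, $j\in J\setminus\{q\}$. For small $\varepsilon$, the index $j$ with the largest weight leaves $J$, and the other coordinates in $J$ keep positive limits. If $j\ne p$, its row passes from $T$ to $S$. If $j=p$, we drop the row of the next element of $J$ after $q$, or the retained row if there is none. This preserves the form of $T$ until the round ends.

At each move, the set $J\setminus\{\min J\}$ loses a uniformly random element, and the round ends at the last one lost. So in the limit the next vertex is uniform among $e_{i+1},\dots,e_k$. This chain takes $1+\frac12+\dots+\frac1k$ steps from $e_0$ to $e_k$ in expectation. By Fatou's lemma, $\liminf_{\varepsilon\to0}f(Q)$ is at least this sum. □

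These examples have $c_V=0$, but excluding that case does not help. Multiply $V$ and $W$ by $[0,1]$, add the new coordinate to the objective, and start with it equal to $1$. The runs are unchanged, while $c_V\ne0$ and $h(V)=2$.

## 5 Discussion

Lemma 2 uses very little of the algorithm. The lengths of the rays and the choice of the dropped row play no part, and the weights need to be positive only in the first move of a round, and nonnegative afterwards. The lemma also holds for every run, so the bounds of Corollary 1 hold for each run of RANDOM and not merely in expectation.

Proposition 1 suggests the strict rule as the right reading of the algorithm, since it makes the theorem of [BV10] true for every objective. We have not determined whether the linear bound of Corollary 1 survives under the weak rule when there are level edges.
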